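# Constant-Factor Rounding to Orthogonal Matrices via Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary and orthogonality constraints have parallel reformulations as Mathematical Programs with Equilibrium Constraints (MPECs), which lead from a convex relaxation to a feasible point. We ask how much of the objective must be given up on the way, compared with its worst relaxation gap under shifts and linear terms. For binary constraints and a general norm, the best known polynomial-time guarantee loses a factor $\log n$. We prove that for square orthogonality constraints an absolute constant suffices, for every convex objective. The algorithm solves polylogarithmically many convex subproblems and returns an exactly orthogonal matrix. We also show that a constant factor is impossible with polynomially many queries for $n\times k$ matrices when $n-k$ grows faster than $\log n$.

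## 1 Introduction

This paper studies the problem
$$\min_X\ f(X),\quad \text{s.t. } X\in\mathbb O_n=\{X\in\mathbb R^{n\times n}:X^TX=I\},\tag{1}$$
where $f:\mathbb R^{n\times n}\to\mathbb R$ is convex and may be nonsmooth. Such problems arise in shape matching, point registration and robust Procrustes analysis.

Yuan and Ghanem [1] treat the binary counterpart of (1). They solve the box relaxation and then enforce a bilinear complementarity constraint by alternating minimization. They observe that orthogonality is the same condition imposed on singular values, and they write down the matching reformulation over the spectral unit ball $\mathbb B$. They leave both the orthogonal case and the quality of the solutions to future work.

Some loss against the relaxation is unavoidable. We measure it by
$$\operatorname{gap}(f)=\min_{\mathbb O_n}f-\min_{\mathbb B}f,\qquad \Gamma(f)=\sup_{Z,A\in\mathbb R^{n\times n}}\operatorname{gap}\big(f(\cdot+Z)+\langle A,\cdot\rangle\big).$$
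Even with unlimited time, no method can promise a loss below $\Gamma(f)$ for all shifts and linear terms. This quantity is finite if $f$ or its gradient is Lipschitz. For binary variables and a norm objective, its counterpart is the hereditary discrepancy, up to a factor of two [2]. There, the best general algorithm known loses a further factor $O(\log n)$ [5]. Does the analogy between the two constraints extend to this logarithm?

We make three contributions. **(a)** We show that no logarithm is needed in (1). For every convex $f$ and accuracy $\eta>0$, a randomized polynomial-time algorithm finds $U\in\mathbb O_n$ with
$$f(U)\le \min_{\mathbb B}f+C_0\,\Gamma(f)+\eta,\tag{2}$$
where $C_0$ is an absolute constant. **(b)** We prove a geometric fact behind this bound. A convex set that contains an orthonormal basis of every $k$-dimensional subspace of $\mathbb R^d$ is close to a Gaussian matrix in spectral norm, with an error that depends only on $k/d$. **(c)** We prove that (2) cannot be extended to general rectangular matrices.

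Section 2 reviews earlier work, and Section 3 gives the algorithms and their analysis. Section 4 discusses consequences and limits, Section 5 works out two examples, and Section 6 concludes.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $s_1\ge s_2\ge\cdots$ for singular values. Distances to sets are spectral. The support function of $K$ is $h_K$, and $\Pi_E$ is the orthogonal projection onto $E$. The space $\mathcal L(E,F)$ consists of the matrices that vanish on $E^\perp$ and have range in $F$. Its subset $\mathbb O(E,F)$ consists of those that map $E$ isometrically onto $F$. A *Gaussian matrix* with $d$ rows has independent $N(0,1/d)$ entries. The letters $c,C$ denote positive absolute constants.

## 2 Related Work

**Table 1.** Loss of efficient methods, as a multiple of the worst-case gap.

| Feasible set | Objective | Factor | Reference |
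|---|---|---|---|
| $\{\pm1\}^n$ | $\ell_\infty$ norm of $m$ linear forms | $O(\log mn)$ | [3] |
| $\{\pm1\}^n$ | $\ell_2$ norm of linear forms | $O(\sqrt{\log n})$ | [4] |
| $\{\pm1\}^n$ | any norm | $O(\log n)$ | [5] |
| $\mathbb O_n$ | any convex function | $O(1)$ | Theorem 2 |
| $n\times k$, orthonormal columns | worst convex function | $\Omega(\sqrt{(n-k)/\log n})$ | Theorem 3 |

Two lines of work are relevant. The first is discrepancy theory, surveyed in [6]. Lovász, Spencer and Vesztergombi [2] proved that good binary roundings exist, and [3–5] find them at the extra cost shown in Table 1. The closest result is that of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [5]. They apply Rothvoss's Gaussian projection [7] in $O(\log n)$ rounds and pay the hereditary discrepancy in each. Our theorem concerns a different feasible set and does not improve these binary bounds.

The second line treats orthogonality constraints directly. Semidefinite relaxations give multiplicative guarantees for maximizing bilinear or positive semidefinite quadratic forms [8, 9]. Ramachandran, Shu and Wang [10] prove that the convex hull relaxation is exact for certain structured problems. We know of no earlier bound of the form (2), even with a logarithmic factor.

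Several of our ideas are borrowed. The outer loop follows the bit-by-bit rounding of [2], and Lemma 6 is a case of the norm-preserving completions in [11]. Lemma 3 is in the spirit of Gordon's escape theorem [12], and Theorem 1 uses a Lyusternik–Graves iteration [13]. Lemma 4 is a multiscale version of Milman's net argument for Dvoretzky's theorem [14]. Theorem 3 hides a direction as in [15].

## 3 Proposed Optimization Algorithms

We first put the constraint and the benchmark in a convenient form. We then give an alternating method that rounds matrices near the origin, and a multi-stage method that reduces the general case to it.

### 3.1 Equivalent Reformulation

For $X,V\in\mathbb B$, the complementarity constraint $\langle X,V\rangle=n$ of [1] holds exactly when $X=V\in\mathbb O_n$. Taking traces shows that the same is true of
$$X^TV+V^TX=2I.\tag{3}$$
This is the matrix form of the separable constraint $x\odot v=\mathbf 1$ in [1].

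Our analysis uses the quantity
$$\gamma=\gamma(f)=\sup_{Y,\ \dim E=\dim F}\ \min_{S\in\mathbb O(E,F)}f(Y+S)-f(Y).$$
We allow $E=F=\{0\}$, so $\gamma\ge0$.

**Lemma 1.** *We have $\gamma(f)\le\Gamma(f)$.*

*Proof.* Assume $\Gamma(f)<\infty$. Fix $Y,E,F$ and $T\in\mathbb O(E^\perp,F^\perp)$. The function $\pi(X)=\dim E^\perp-\langle T,X\rangle$ is nonnegative on $\mathbb B$. An orthogonal $X$ has $\pi(X)=0$ exactly when $X-T\in\mathbb O(E,F)$.

The function $f(X-T+Y)+\rho\pi(X)$ equals $f(Y)$ at $T\in\mathbb B$. It is therefore at most $f(Y)+\Gamma(f)$ at some $X_\rho\in\mathbb O_n$. Any cluster point $X$ as $\rho\to\infty$ has $\pi(X)=0$ and $f(Y+X-T)\le f(Y)+\Gamma(f)$. ∎

Assume from now on that $\gamma<\infty$. For $r\ge 0$, put $K_r(Y)=\{H:f(Y+H)\le f(Y)+r\gamma\}$. These sets are closed, convex and contain $0$. By the definition of $\gamma$ and by convexity,
$$K_1(Y)\text{ meets every }\mathbb O(E,F),\qquad \theta K_r(Y)\subset K_{\theta r}(Y)\quad(0\le\theta\le1).\tag{4}$$
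For $K\subset\mathbb R^{d\times d}$, let $\omega(K)=\mathbb E\operatorname{dist}(G,K)$, where $G$ is Gaussian.

We use four standard tools. In the first two, $g$ is 1-Lipschitz for the Frobenius norm.

- **(T1)** [16] For a $d\times k$ Gaussian matrix, $\mathbb P(|g(G)-\mathbb Eg(G)|>t)\le2e^{-dt^2/2}$. If $k\le d$, all singular values are within $\sqrt{k/d}+t$ of 1, except with probability $2e^{-dt^2/2}$.
- **(T2)** [17] If $U$ is uniform on either component of $\mathbb O_d$ and $d\ge3$, then $\mathbb P(|g(U)-\mathbb Eg(U)|>t)\le2e^{-cdt^2}$. Hence $\operatorname{Var}g(U)\le C/d$.
- **(T3)** (Majorizing measure theorem [18].) Every bounded nonempty $N\subset\mathbb R^{d\times d}$ has subsets $N_p$ with $|N_p|\le2^{2^p}$ such that
$$\sup_{W\in N}\sum_{p\ge0}2^{p/2}\min_{W'\in N_p}\|W-W'\|_F\le C\sqrt d\ \mathbb E\sup_{W\in N}\langle W,G\rangle.$$
- **(T4)** Weyl's inequality gives $s_{2i-1}(A+B)\le s_i(A)+\|B\|_F/\sqrt i$. Also $\sum_{\ell\ge0}2^\ell s_{2^\ell}(A)\le2\|A\|_*$.

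### 3.2 Alternating Tangent Method

The first method imposes (3) exactly and replaces the constraint $X\in\mathbb B$ by a shrinking trust region. Set $\lambda=24000$ and $\Delta_t=2^{-t}/(2\lambda)$.

> **Algorithm 1.** Input: a convex function $\phi$ on $\mathbb R^{d\times d}$.
>
> (S.0) Draw $V^0$ from the Haar measure on $\mathbb O_d$, and set $t=0$.
>
> (S.1) [Primal step] Let $X^{t+1}$ minimize $\phi(X)$ subject to $X^TV^t+(V^t)^TX=2I$ and $\|X-V^t\|\le\Delta_t$.
>
> (S.2) [Dual step] Let $V^{t+1}$ maximize $\langle X^{t+1},V\rangle$ over $V\in\mathbb B$.
>
> (S.3) Increase $t$ by one and return to (S.1).

**(a) $X$-subproblem.** Put $\mathcal T_V=\{VA:A^T=-A,\ \|A\|\le1\}$. The feasible set in (S.1) is $V^t+\Delta_t\mathcal T_{V^t}$. Writing $\Lambda_V(W)=V^TW-W^TV$, we have $h_{\mathcal T_V}(W)=\frac12\|\Lambda_V(W)\|_*$.

**(b) $V$-subproblem.** The solution is the orthogonal polar factor of $X^{t+1}$. Since $(I+A)^T(I+A)=I+A^TA$ for skew $A$, we get $\|X^{t+1}-V^{t+1}\|\le\Delta_t^2/2$.

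**(c) Convergence.** It follows that $\|V^{t+1}-V^t\|\le2\Delta_t$. Both sequences therefore converge to some $V^\infty\in\mathbb O_d$, with $\|V^t-V^\infty\|\le2^{-t}$ and $\|V^t-V^0\|\le2/\lambda$.

**Theoretical Analysis.** We show that at a random point, every small error can be corrected by a tangent move together with a move in a sublevel set of $\phi$. The first lemma treats one dual matrix at one scale.

**Lemma 2.** *There is $c_0>0$ such that, for large $d$, every $W\in\mathbb R^{d\times d}$ and every $1\le j\le d/2$, a Haar matrix $U$ satisfies*
$$s_{\lceil j/32\rceil}(\Lambda_U(W))\ge s_j(W)/3$$
*except with probability $2e^{-c_0dj}$.*

*Proof.* Assume $s_j(W)>0$. By invariance, we may take $W=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the $j$ largest singular values. The upper right block of $\Lambda_U(W)$ is $\Sigma_1M$, where
$$M=\Sigma_1^{-1}U_{21}^T\Sigma_2-U_{12}.$$
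We have $\|M\|\le2$, and $\|M\|_F$ is 2-Lipschitz in $U$.

Condition on $\det U$. The entries $U_{ab}$ and $U_{ba}$ are uncorrelated for $a\ne b$, as one sees by negating row $a$ and a third row. Thus $\mathbb E\|M\|_F^2\ge j(d-j)/d\ge j/2$. By (T2), $\mathbb E\|M\|_F\ge0.6\sqrt j$ for large $d$, and $\|M\|_F^2\ge j/4$ except with probability $2e^{-c_0dj}$. In that case $s_{\lceil j/32\rceil}(M)\ge1/3$, since otherwise $\|M\|_F^2\le 4j/32+j/9<j/4$. Finally, $s_i(\Lambda_U(W))\ge s_j(W)s_i(M)$. ∎

The next lemma sums over the scales without losing a logarithm.

**Lemma 3.** *There are absolute constants $\varepsilon_1,d_1$ with the following property. Let $d\ge d_1$ and $0<\varepsilon\le\varepsilon_1$. Let $K\subset\mathbb R^{d\times d}$ be closed and convex, with $0\in K$ and $\omega(\varepsilon K)\le4\varepsilon$. With probability at least $3/4$, a Haar matrix $U$ satisfies*
$$3\mathbb B\subset K+\lambda\mathcal T_V\quad\text{for all }V\in\mathbb O_d\text{ with }\|V-U\|\le2/\lambda.$$

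*Proof.* (i) Let $N=\{W:\|W\|_*\le1,\ h_K(W)\le6\}$. For $W\in N$ we have $\langle W,G\rangle\le\operatorname{dist}(G,\varepsilon K)+6\varepsilon$. Hence $\mathbb E\sup_N\langle W,G\rangle\le10\varepsilon$. Take the sets $N_p$ from (T3).

Let $j$ range over the powers of two in $[1,d/2]$, and define $p(j)$ by $c_0dj/4<2^{p(j)}\le c_0dj/2$. The inequality of Lemma 2 holds for every $j$ and every member of $N_{p(j)}$, except with probability $\sum_j2e^{-c_0dj/2}\le1/4$. Fix such a $U$.

(ii) Let $W\in N$ have $\|W\|_*=1$. Let $W_j\in N_{p(j)}$ minimize $e_j=\|W-W_j\|_F$. The indices $p(j)$ are distinct, so (T3) gives $\sum_j\sqrt j\,e_j\le C\varepsilon$. For $i=\lceil j/64\rceil$ we have $2i-1\le\lceil j/32\rceil$. Two applications of (T4) give
$$s_{2j-1}(W)\le 3s_{2i-1}(\Lambda_U(W_j))+\frac{e_j}{\sqrt j}\le3s_i(\Lambda_U(W))+\frac{49e_j}{\sqrt j}.$$
Multiply by $j$ and sum. Grouping indices shows that $\|W\|_*\le3\sum_jjs_{2j-1}(W)$. By (T4), $\sum_jjs_{\lceil j/64\rceil}(A)\le(63+128)\|A\|_*$. Therefore
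$$1/3\le573\|\Lambda_U(W)\|_*+49C\varepsilon.$$
For small $\varepsilon_1$, this yields $\|\Lambda_U(W)\|_*\ge1/2000$.

(iii) By homogeneity and $h_K\ge0$, every $W$ satisfies
$$\|W\|_*\le h_K(W)/6+2000\|\Lambda_U(W)\|_*.$$
Replacing $U$ by $V$ changes the last term by at most $2000(4/\lambda)\|W\|_*\le\|W\|_*/2$. Hence $3\|W\|_*\le h_K(W)+\lambda h_{\mathcal T_V}(W)$. The set $K+\lambda\mathcal T_V$ is closed and convex, so the inclusion follows. ∎

We now fix $\varepsilon=\min\{\varepsilon_1,1/(66\lambda^2)\}$ for the rest of the paper.

**Theorem 1 (Quality of Algorithm 1).** *Let $d\ge d_1$, $\|Z\|\le\varepsilon$ and $\tau\ge0$. Suppose that $K=\{H:\phi(Z+H)\le\phi(Z)+\tau\}$ satisfies $\omega(\varepsilon K)\le4\varepsilon$. Then $\phi(V^\infty)\le\phi(Z)+\tau$ with probability at least $1/2$.*

*Proof.* (i) In the polar decomposition $G=U|G|$, the factor $U$ is Haar and independent of $|G|$, and $\mathbb E|G|=\kappa I$. The second and fourth moments of a uniformly chosen singular value of $G$ are $1$ and $2+1/d$. Hölder's inequality then gives $\kappa\ge1/2$.

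By Jensen's inequality, $\mathbb E\operatorname{dist}(\kappa U,\varepsilon K)\le4\varepsilon$. As $(\varepsilon/\kappa)K\subset K$, we get $\mathbb E\operatorname{dist}(U,K)\le8\varepsilon$. So with probability at least $3/4$ there is $X^0\in Z+K$ with $\|X^0-V^0\|\le33\varepsilon\le\Delta_0/\lambda$. With probability at least $1/2$, the conclusion of Lemma 3 also holds for $V^0$.

(ii) On this event we prove by induction that $X^t\in Z+K$ and $\|X^t-V^t\|\le\Delta_t/\lambda$. Put $\mu=\Delta_t/\lambda$. The matrix $(V^t-X^t)/\mu+X^t-Z$ has norm at most 3. It therefore equals $H-T$ for some $H\in K$ and $T\in\lambda\mathcal T_{V^t}$. Then
$$(1-\mu)X^t+\mu(Z+H)=V^t+\mu T.$$
The left side lies in the sublevel set $Z+K$, and the right side is feasible in (S.1). Thus $X^{t+1}\in Z+K$. Also $\|X^{t+1}-V^{t+1}\|\le\Delta_t^2/2\le\Delta_{t+1}/\lambda$. Letting $t\to\infty$ finishes the proof. ∎

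### 3.3 Multi-Stage Rounding Method

The second method starts from any $X_0\in\mathbb B$. Let $L$ be a Lipschitz constant of $f$ on $\mathbb B$ for the spectral norm. Fix an accuracy $0<\eta\le L/2$ and a failure probability $0<\zeta\le1/2$. A *call* on $\phi$ consists of $\lceil\log_2(n/\zeta)\rceil$ independent runs of Algorithm 1, each with $\lceil\log_2(2nL/\eta)\rceil$ iterations. It returns the final orthogonal iterate with the smallest value of $\phi$. The constant $d_0$ is supplied by Lemma 5.

> **Algorithm 2.** Input: $f$ and $X_0\in\mathbb B$.
>
> (S.0) Obtain $X$ from $X_0$ by raising to 1 all singular values above $1-\eta/(2L)$.
>
> (S.1) If $X$ is orthogonal, return it. Otherwise, let $\alpha$ be its largest singular value below 1. If $\alpha\le\varepsilon$, go to (S.4). Call the singular triples with values in $(\alpha^2,\alpha]$ *active*, and let $d$ be half their number, rounded down.
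>
> (S.2) If $d\ge d_0$, form two disjoint groups $P_i\Sigma_iQ_i^T$ $(i=1,2)$ of $d$ active triples, and put $D_i=(I-\Sigma_i^2)^{1/2}$. Obtain $S$ from a call on $\phi(S)=f(X+P_2D_2SD_1Q_1^T)$. Add $P_2D_2SD_1Q_1^T$ to $X$.
>
> (S.3) For each unused active triple in turn, replace its value $s$ by whichever of $1$ and $s^2$ gives the smaller objective. Return to (S.1).
>
> (S.4) Write $X=T+P\Sigma Q^T$, where $\Sigma$ holds the $d$ singular values below 1. If $d\ge d_0$, replace $\Sigma$ by the result of a call on $\phi(S)=f(T+PSQ^T)$. Otherwise, replace its diagonal entries in turn by the better of $\pm1$. Return $X$.

**(a) Initialization.** To solve (1), take for $X_0$ a minimizer of the convex relaxation.

**(b) Parameters.** Neither $\gamma$ nor $\Gamma$ needs to be known.

**(c) Order of the stages.** Singular values close to 1 are treated first, by small moves. The costs of the stages therefore form a geometric series.

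**Theoretical Analysis.** We must derive the hypothesis of Theorem 1 from (4). The difficulty is that (4) provides only one isometry for each pair of subspaces, and we cannot choose it. For tall matrices, the next lemma shows that this choice hardly matters.

**Lemma 4.** *Let $0<\delta\le1$ and $1\le k\le\delta d$. Let $K\subset\mathbb R^{d\times k}$ be closed and convex. Suppose that every $k$-dimensional subspace of $\mathbb R^d$ has an orthonormal basis which, as a matrix, lies in $K$. Then, except with probability $3e^{-\delta d}$,*
$$\operatorname{dist}(G,K)\le\psi(\delta):=C_1\sqrt{\delta\log(2/\delta)},$$
*where $C_1$ is an absolute constant.*

*Proof.* Replace $K$ by $K\cap\mathbb B$. By (T1), except with probability $2e^{-\delta d}$, the matrix $G$ is within $3\sqrt\delta$ of its polar factor. Applying the hypothesis to the range of $G$, we then have
$$\|G\|\le4,\qquad\operatorname{dist}(GS_0,K)\le3\sqrt\delta\quad\text{for some }S_0\in\mathbb O_k.\tag{5}$$
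It remains to remove $S_0$, which depends on $G$.

(i) *A substitute for the distance.* Split the column indices into blocks $I_\ell=[2^\ell,2^{\ell+1})\cap\{1,\dots,k\}$ for $0\le\ell<b$, where $b=\lfloor\log_2k\rfloor+1$. We write $Y_\ell$, $Y_{\le\ell}$ and $Y_{<\ell}$ for the corresponding columns of $Y$. Let $\mathcal A$ consist of the vectors $(a_0,\dots,a_{b-1})$ of positive integer multiples of $1/b$ with sum at most 3. Then $|\mathcal A|\le2^{3b}\le8k^3$. Put
$$|Y|_a=\sum_\ell a_\ell2^{-\ell/2}\|Y_\ell\|_F\le3\|Y\|.$$

Take a $\delta$-net of the unit sphere of $\mathbb R^k$ with at most $(3/\delta)^k$ points. Apply Gram–Schmidt to each sequence $w_1,\dots,w_k$ of net points. Whenever $w_i$ lies in the current span, use instead the first coordinate vector outside that span. Let $\mathcal Q\subset\mathbb O_k$ be the set of resulting matrices. The first $j$ columns depend only on $w_1,\dots,w_j$, and their span contains these vectors. In particular, $Q_{\le\ell}$ takes at most $(3/\delta)^{k2^{\ell+1}}$ values. Define
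$$\Phi_a(X)=\max_{Q\in\mathcal Q}\min_{H\in K}|(X-H)Q|_a\le3\operatorname{dist}(X,K).$$
We claim that, conversely,
$$\operatorname{dist}(X,K)\le\max_{a\in\mathcal A}\Phi_a(X)+\delta(\|X\|+1).\tag{6}$$

By separation, some $W$ with $\|W\|_*\le1$ satisfies $\langle W,X-H\rangle\ge\operatorname{dist}(X,K)$ for all $H\in K$. Write its singular value decomposition as $W=\sum_is_iu_iv_i^T$. Choose net points $w_i$ within $\delta$ of $v_i$, and form the associated $Q$. For $i\in I_\ell$, let $v_i'$ be the projection of $v_i$ onto the range of $Q_{\le\ell}$. Then $W'=\sum_is_iu_iv_i'^T$ satisfies $\|W-W'\|_*\le\delta$ and
$$\|W'Q_\ell\|_F=\Big\|\sum_{i\ge2^\ell}s_iu_iv_i^TQ_\ell\Big\|_F\le2^{\ell/2}s_{2^\ell}.$$
By (T4), some $a\in\mathcal A$ has $a_\ell\ge2^\ell s_{2^\ell}$ for all $\ell$. Hence $\langle W',X-H\rangle\le|(X-H)Q|_a$ for all $H$, which proves (6).

(ii) *Backward recursion.* Fix $a$, and put $g_{b-1}(Q;Y)=\min_{H\in K}|Y-HQ|_a$. For $\ell=b-1,\dots,0$, define
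$$\bar g_\ell(Q_{\le\ell};Y_{<\ell})=\mathbb E_{Y_\ell}\,g_\ell(Q_{\le\ell};Y_{\le\ell}),\qquad g_{\ell-1}(Q_{<\ell};Y_{<\ell})=\max_{Q_\ell}\bar g_\ell(Q_{\le\ell};Y_{<\ell}).$$
The expectation is over a Gaussian block. The maximum is over the blocks that follow $Q_{<\ell}$ in some member of $\mathcal Q$. All these functions are 1-Lipschitz in $Y$ for $|\cdot|_a$, and $g_{-1}$ is a number.

Let $\xi_\ell=g_\ell-\bar g_\ell$, and evaluate the identity
$$g_{b-1}=g_{-1}+\sum_\ell\xi_\ell+\sum_\ell(\bar g_\ell-g_{\ell-1})$$
at $Y=XQ$. The last sum is nonpositive for every $Q$. It vanishes if the blocks of $Q$ are chosen one after another to attain the maxima. Thus, for every $X$,
$$|\Phi_a(X)-g_{-1}|\le\sum_\ell\max_{Q\in\mathcal Q}|\xi_\ell(Q_{\le\ell};XQ_{\le\ell})|.\tag{7}$$

(iii) *Uniformity over rotations.* If $X=GS$ with $S\in\mathbb O_k$, then $XQ_{\le\ell}=GP$, where $P=SQ_{\le\ell}$ has orthonormal columns. We build a finite set $\mathcal P_\ell$ of matrices of this shape with orthonormal columns. For each column in block $m\le\ell$, partition the sphere into at most $(5\cdot2^{\ell-m}/\delta)^k$ cells of diameter at most $\delta2^{m-\ell}$. Select one such matrix from every product of cells that contains one. Then
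$$\log|\mathcal P_\ell|\le k\sum_{m\le\ell}2^m\log(5\cdot2^{\ell-m}/\delta)\le Ck2^\ell\log(2/\delta).$$
When $\|G\|\le4$, replacing $P$ by its representative changes $\xi_\ell$ by at most $8\delta\sum_{m\le\ell}a_m2^{m-\ell}$. These errors sum over $\ell$ to at most $48\delta$.

Fix $a$, $Q_{\le\ell}$ and $P\in\mathcal P_\ell$. The matrix $GP$ is Gaussian. Given its earlier blocks, $\xi_\ell$ is a centered, $a_\ell2^{-\ell/2}$-Lipschitz function of block $\ell$. By (T1),
$$\mathbb P(|\xi_\ell|>a_\ell t)\le2\exp(-d2^\ell t^2/2).$$
There are at most $\exp(C\delta d2^\ell\log(2/\delta))$ triples $(a,Q_{\le\ell},P)$. Let $t$ be a large constant multiple of $\sqrt{\delta\log(2/\delta)}$. Since $\delta d\ge1$, a union bound over all triples and levels has total probability at most $\sum_\ell2e^{-3\delta d2^\ell}\le e^{-\delta d}$.

Outside the exceptional events, (7) gives $|\Phi_a(GS)-g_{-1}|\le3t+48\delta$ for all $a$ and $S$. Compare $S=I$ with $S=S_0$. By (5) and (6), $\operatorname{dist}(G,K)\le9\sqrt\delta+6t+101\delta$. ∎

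We pass to square matrices by cutting them into tall pieces. Most of the resulting error has low rank. We average several copies and keep their low-rank errors mutually orthogonal.

**Lemma 5.** *There are absolute constants $r$ and $d_0\ge d_1$ with the following property. For every $Y$ and all $E,F$ of dimension $d\ge d_0$, the set $K=K_r(Y)\cap\mathcal L(E,F)$, viewed in $\mathbb R^{d\times d}$, satisfies $\omega(\varepsilon K)\le2\varepsilon$.*

*Proof.* (i) We maintain a point $Y'$, initially $Y$, and change it by *moves*. Let $A\subset E$ and $B\subset F$ be nonzero subspaces. Suppose that the larger has dimension $d'\ge d/2$ and the smaller has dimension at most $\delta d'$. Let $G'=\Pi_BG\Pi_A$ be a Gaussian piece, independent of the past given $A,B$.

By (4), Lemma 4 applies to $K_1(Y')\cap\mathcal L(A,B)$ or to its transpose. Scaling by $\sqrt{d'/d}\le1$, we find in this set a matrix $H$ with $\|G'-H\|\le\psi(\delta)$, except with probability $3e^{-\delta d/2}$. The move takes such an $H$ of least Frobenius norm and adds it to $Y'$. It raises $f(Y')$ by at most $\gamma$. We call $G'-H$ its error.

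(ii) Let $m$ be a large constant, $q=m^7$, and $\beta^2=q\,\psi(2/q)^2=14C_1^2\log m$. Assume $d\ge2q$. We process independent Gaussian matrices $G_1,\dots,G_m$. We keep subspaces $A\subset E$ and $B\subset F$, initially zero, of equal dimension at most $d/m^3$. Complements are taken in $E$ and $F$. Split $G_i$ into conditionally independent pieces:
$$G_i=G_i\Pi_A+\Pi_BG_i\Pi_{A^\perp}+\Pi_{B^\perp}G_i\Pi_{A^\perp}.$$
Each of the first two pieces, if nonzero, is treated by one move with $\delta=2/m^3$. For the third, split $A^\perp$ into $q$ orthogonal subspaces of nearly equal dimension, and make $q$ moves with $\delta=2/q$. Their errors have orthogonal row spaces, so their sum $R_i\in\mathcal L(A^\perp,B^\perp)$ satisfies
$$\|R_i\|\le\beta,\qquad\|R_i\|_F^2\le d\beta^2/q.$$
Let $R_i'$ be the part of $R_i$ with singular values above $1/m$. Its rank is at most $d\beta^2/m^5$. Add its row space to $A$ and its column space to $B$. The dimension bound holds throughout, provided $\beta^2\le m$.

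(iii) The matrices $R_i'$ have mutually orthogonal row spaces and mutually orthogonal column spaces. Hence $\|\sum_iR_i'\|\le\beta$. Put $r=m(q+2)$. If all moves succeed, then $H=Y'-Y$ lies in $K$, and for large $m$,
$$\Big\|\sum_iG_i-H\Big\|\le\beta+1+2m\,\psi(2/m^3)\le\beta+2.$$
Choose $m$ so that also $(\beta+2)/\sqrt m\le\varepsilon$. The Gaussian matrix $G=m^{-1/2}\sum_iG_i$ is then within $\varepsilon$ of $H/\sqrt m\in\varepsilon K$.

Some move fails with probability at most $3re^{-d/q}$. In that case we use $\operatorname{dist}(G,\varepsilon K)\le\|G\|$. Since $\mathbb E\|G\|^2\le C$, Cauchy–Schwarz bounds this contribution by $\varepsilon$ when $d_0$ is large. ∎

The last lemma explains the form of step (S.2).

**Lemma 6.** *Let $\Sigma_1,\Sigma_2$ be $d\times d$ diagonal matrices with entries in $[0,\alpha]$, where $\alpha<1$. Let $D_i=(I-\Sigma_i^2)^{1/2}$ and $S\in\mathbb O_d$. Then*
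$$N=\begin{pmatrix}\Sigma_1&0\\D_2SD_1&\Sigma_2\end{pmatrix}$$
*has $d$ singular values equal to 1, and the others are at most $\alpha^2$.*

*Proof.* Put $M=[\Sigma_2SD_1,\ -D_2]$. Multiplying out gives $I-N^TN=M^TM$ and $MM^T=I-(\Sigma_2S\Sigma_1)(\Sigma_2S\Sigma_1)^T$. So the singular values of $N$ are $d$ ones together with those of $\Sigma_2S\Sigma_1$. ∎

**Theorem 2 (Constant-Factor Rounding).** *There is an absolute constant $C_0$ such that, for every convex $f$ and every $X_0\in\mathbb B$, Algorithm 2 returns $U\in\mathbb O_n$ with*
$$f(U)\le f(X_0)+C_0\gamma(f)+\eta\le f(X_0)+C_0\Gamma(f)+\eta$$
*with probability at least $1-\zeta$. It solves $O\big(\log\frac L\eta\,\log\frac{nL}\eta\,\log\frac n\zeta\big)$ convex subproblems.*

*Proof.* (i) Call one pass through (S.1)–(S.3) a stage. By Lemma 6, after a stage every singular value is 1 or at most $\alpha^2$. So $X$ stays in $\mathbb B$, and $\log(1/\alpha)$ at least doubles between stages. In each stage it lies between $\eta/(2L)$ and $\log(1/\varepsilon)$. There are thus $O(\log(L/\eta))$ stages, which gives the count of subproblems. The numbers $\theta=1-\alpha^4\le4\log(1/\alpha)$ sum to at most $8\log(1/\varepsilon)$ over all stages. The output is orthogonal by construction.

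(ii) Consider (S.2). Active values satisfy $\theta/2\le1-s^2\le\theta$. Hence the diagonal entries of $\hat D_i=D_i/\sqrt\theta$ lie in $[1/\sqrt2,1]$. Put
$$K'=\{H:P_2HQ_1^T\in K_r(X)\},\qquad K=\{S:\phi(S)\le\phi(0)+\theta r\gamma\}.$$
By (4), $K\supset\hat D_2^{-1}K'\hat D_1^{-1}$. Therefore
$$\omega(\varepsilon K)\le2\,\mathbb E\operatorname{dist}(\hat D_2G\hat D_1,\varepsilon K')\le2\omega(\varepsilon K')\le4\varepsilon.$$
The middle step is Jensen's inequality: adding independent centered normal entries to $\hat D_2G\hat D_1$ restores the law of $G$. The last step is Lemma 5. Thus Theorem 1 applies with $Z=0$ and $\tau=\theta r\gamma$. For a call in (S.4), it applies directly with $Z=\Sigma$ and $\tau=r\gamma$.

(iii) Step (S.3) treats at most $2d_0$ triples $(s,u,v)$. By (4), one of $\pm uv^T$ lies in $K_1(X)$. Both $1-s$ and $s-s^2$ are at most $\theta$, so the better choice costs at most $\theta\gamma$. Similarly, in (S.4), changing $s$ to the better of $1$ and $0$ costs at most $\gamma$. From $0$, one of $\pm1$ costs at most $\gamma$ more. So the case $d<d_0$ costs at most $2d_0\gamma$.

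(iv) Every call creates new unit singular values, so there are at most $n$ calls. By Theorem 1, each fails with conditional probability at most $\zeta/n$. Stopping the runs early costs at most $\eta/(2n)$ per call, and (S.0) costs at most $\eta/2$. Summing proves the first inequality with $C_0=(r+2d_0)(1+8\log(1/\varepsilon))$. The second is Lemma 1. ∎

The subproblems need not be solved exactly. If each primal step returns a feasible point within $\eta'$ of its optimal value, the convex combination in Theorem 1 gives $\phi(X^t)\le\phi(Z)+\tau+t\eta'$. Each subproblem is a convex minimization over a spectral ball of skew matrices, and it evaluates $f$ only on $3\mathbb B$. Taking $L$ to be a Lipschitz constant there, the ellipsoid method gives a running time polynomial in $n$, $\log(L/\eta)$ and $\log(1/\zeta)$. Here we count calls to a value and subgradient oracle, and we treat real arithmetic, singular value decompositions and Haar sampling as exact.

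## 4 Discussions

**Binary vs. orthogonality constraints.** For a sign vector $v$, the constraint $x\odot v=\mathbf 1$ forces $x=v$. For an orthogonal $V$, the constraint (3) leaves an affine space of dimension $d(d-1)/2$. Lemma 3 shows that at a random $V$ this freedom is enough to round a whole block at once. The binary algorithm of [5] rounds only a constant fraction of the variables at a time.

**Hereditary discrepancy of orthogonal matrices.** For a seminorm $\nu$, define
$$\operatorname{hd}(\nu)=\sup_{\dim E=\dim F}\ \min_{S\in\mathbb O(E,F)}\nu(S).$$
Choosing between $S$ and $-S$ shows that $\gamma(\nu(\cdot+Z)+\langle A,\cdot\rangle)\le\operatorname{hd}(\nu)$. Taking $Y=0$ shows that $\gamma(\nu)\ge\operatorname{hd}(\nu)$. Lemma 1 and Theorem 2 therefore give
$$\operatorname{hd}(\nu)\le\Gamma(\nu)\le C_0\operatorname{hd}(\nu).$$
Moreover, Algorithm 2 rounds any $X_0\in\mathbb B$ with $\nu(U-X_0)\le C_0\operatorname{hd}(\nu)+\eta$. This is a polynomial-time matrix analogue of the existence theorem in [2].

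**Rectangular matrices.** The reformulation in [1] also covers $n\times k$ matrices with $X^TX=I_k$. Define $\Gamma$ for this feasible set in the same way. The following result is proved in Appendix A.

**Theorem 3 (Lower Bound for Rectangular Matrices).** *Consider a randomized algorithm that makes at most $q$ value and subgradient queries and returns a feasible $U$. There is a convex $f$ with $\Gamma(f)\le2$ such that, with probability at least $1/2$,*
$$f(U)-\min_{\mathbb B}f\ge\sqrt{\frac{n-k+1}{2\log(4q+4)}}.$$

## 5 Worked Examples

Our constants are very large, and we report no numerical experiments. The two examples below show that simpler methods do not achieve (2).

### 5.1 The Exact Penalty Iteration

The direct transcription of the exact penalty method of [1] alternately minimizes $f(X)+\rho(n-\langle X,V\rangle)$, starting from $V=0$. Here $X\in\mathbb B$, and either $V\in\mathbb B$ or $\|V\|_F^2\le n$. Take
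$$f(X)=(\operatorname{tr}X-1)^2+\Big\|X-\frac{\operatorname{tr}X}nI\Big\|.$$
The first iterate is $I/n$, and both dual steps return $V=I$. The penalty then depends only on $\operatorname{tr}X$, so every later iterate is a positive multiple of $I$. The only feasible point the method can reach is $I$, with loss $(n-1)^2$.

On the other hand, every $\mathbb O(E,F)$ contains some $S=\sum_i\pm u_iv_i^T$ with $|\operatorname{tr}S|\le1$, by a greedy choice of signs. Averaging over $\pm S$ gives $\gamma\le3$ under all shifts and linear terms. Hence $\Gamma(f)\le3C_0$.

### 5.2 Rounding Singular Values and Haar Sampling

Let $\nu(X)=\sum_i|X_{ii}|$, and let $X_0$ be diagonal with distinct entries in $(0,1/n)$. Any method that rounds only the singular values has $\nu(U-X_0)\ge n-1$. A Haar matrix has expected loss of order $\sqrt n$.

Algorithm 2 has loss $O(n^{1/4})$. Indeed, if $\dim E=\dim F=k$, a uniform $S\in\mathbb O(E,F)$ satisfies
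$$\mathbb E\nu(S)\le\sum_i\|\Pi_Ee_i\|\,\|\Pi_Fe_i\|/\sqrt k\le\sqrt k.$$
For larger subspaces, take an extreme point of $\{X\in\mathbb B\cap\mathcal L(E,F):\operatorname{diag}X=0\}$. Suppose it has $k$ singular values below 1 on $E$. Then $k^2\le n$, since otherwise that block admits a nonzero perturbation with zero diagonal; this is the dimension count of [19]. Applying Theorem 2 to the block gives $\operatorname{hd}(\nu)\le C_0n^{1/4}$.

## 6 Conclusions and Future Work

For square orthogonality constraints, polynomial-time rounding matches the worst-case relaxation gap of any convex objective up to an absolute constant.

Three questions remain open. **(i)** Can $C_0$ be made small enough for practical use? **(ii)** What is the optimal factor for rectangular matrices? Theorem 3 gives only a lower bound. **(iii)** What is the optimal factor for products $\mathbb O_d^m$? These include the binary case $d=1$ and the case $m=1$ settled here.

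## Appendix A: Proof of Theorem 3

Put $p=n-k+1$ and $\beta=\sqrt{2\log(4q+4)/p}$. For a unit vector $s\in\mathbb R^p$, define
$$g_s(x)=\max\{\langle y,x\rangle:\|y\|\le1/\beta,\ |\langle y,s\rangle|\le1\}.$$
This is a norm with $g_s(s)\le1$. It equals $\|x\|/\beta$ on the open cone $|\langle x,s\rangle|<\beta\|x\|$.

Write the first column of $X$ as $(x,z)\in\mathbb R^p\times\mathbb R^{k-1}$, and the other columns as $X'$. Let $J$ consist of the last $k-1$ coordinate vectors of $\mathbb R^n$. Set
$$f_s(X)=g_s(x)+\frac2\beta\big(k-1-\langle J,X'\rangle\big).$$
The minimum of $f_s$ over $\mathbb B$ is 0, attained at $[0,J]$.

(i) We show that $\Gamma(f_s)\le2$. Let $R$ be the $k$-dimensional span of $(s,0)$ and the columns of $J$. For $X\in\mathbb B$, put $X_\perp=\Pi_{R^\perp}X$ and $D=(I-X_\perp^TX_\perp)^{1/2}$. Then $\Pi_RX=YD$ for some contraction $Y:\mathbb R^k\to R$. Every square contraction is the mean of a random isometry, say $Y=\mathbb EO$.

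The matrix $U=OD+X_\perp$ is feasible and has mean $X$. Its $x$-part differs from that of $X$ by $ts$, with $|t|\le2$. So any shift of $f_s$, plus any linear term, increases by at most 2 in expectation.

(ii) Fix the random bits of the algorithm, and run it with $\|x\|/\beta$ in place of $g_s(x)$. At $x=0$, the oracle uses the subgradient 0 for either function. The queries and the output give at most $q+1$ vectors $x$. For uniform $s$ and each nonzero $x$, the spherical cap bound gives
$$\mathbb P\big(|\langle x,s\rangle|\ge\beta\|x\|\big)\le2e^{-p\beta^2/2}=\frac1{2q+2}.$$
So with probability at least $1/2$, the run on $f_s$ is identical, and its output $U$ has $g_s(x)=\|x\|/\beta$.

The first column $u=(x,z)$ of $U$ is orthogonal to $U'$, so $z=(J-U')^Tu$. Therefore
$$\beta f_s(U)=\|x\|+\|U'-J\|_F^2\ge\|x\|^2+\|z\|^2=1.$$
Averaging over the random bits gives one $s$ for which this holds with probability at least $1/2$. ∎
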